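# RECOURSE FUNCTIONS OF LINEAR CONTROL PROBLEMS AND GENERAL POSITION FOR ARBITRARY COMPACT CONVEX CONTROL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the cost of the corrective action in a linear control problem, as a function of the disturbance to be corrected. The control set is a compact convex subset of $\mathbb R^k$. It is shown that this function is continuous on the whole reachable set, for all systems and all continuous convex costs, if and only if the control set is a P-set.

In the second part, the control set is an arbitrary compact convex set and the coefficients are constant. If the state matrix is cyclic, then for almost every input matrix each nonzero adjoint vector determines the control uniquely. A Hölder estimate holds, with an exponent depending only on the dimension $n$ of the state, and continuity of the recourse function follows. For two inputs and $n\ge2$, the critical exponent over all cyclic matrices and all control sets is $1/(n+1)$.

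## 1. INTRODUCTION

A decision taken before a disturbance is observed must leave room for a correction. When this requirement is binding, some disturbances put the required correction on the boundary of what the controls can achieve. Convexity makes the cost of the correction continuous in the interior of the reachable set. On the boundary, the answer depends on the shape of the control set and on its position relative to the dynamics.

### A. The Recourse Function

In 1965, R. Van Slyke and R. Wets [17] formulated two-stage programming under uncertainty in Banach spaces, and applied it to the system $\dot x=A(t)x+u$ with an arbitrary closed convex control set $\Omega$. Their Proposition (6) asserts, among other things, that the second-stage cost is continuous up to the boundary when the decisions range over a weakly compact set and the cost is weakly continuous. The proof infers upper semicontinuity from convexity. This is valid on polytopes but not on general convex sets [13], and Example (2) below shows that the assertion fails for a control problem. We ask for which control sets, and for how many systems, it is true.

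### B. Open Mappings

D. Samet [16] proved that a nonatomic vector measure is an open map onto its range. This corresponds to a scalar control in an interval. The compact convex subsets of $\mathbb R^k$ on which all linear maps are open are the P-sets of M. Balashov [2], [4]. C. Akemann, G. Shell and N. Weaver [1] studied essentially the same condition, and showed that no infinite-dimensional compact convex set satisfies it. Thus it cannot simply be applied to the set of control functions.

### C. General Position

For a polytope $\Omega$ and the system $\dot x=Ax+Bv$, the general position condition of R. Gamkrelidze [14] requires $Be$ to be a cyclic vector of $A$ for each edge direction $e$. The maximum principle then determines the control. Since there are finitely many edges, the condition holds for almost all systems. Estimates of power type were obtained by V. Veliov [18], G. Colombo and K. Nguyen [9], and M. Quincampoix and V. Veliov [15]. For a cube, the optimal power in the modulus of convexity of the reachable set is $n$ [9]. Strongly convex control sets were treated by H. Frankowska and C. Olech [12], and further classes of systems with strongly convex reachable sets by Balashov [3].

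A general convex set may have a continuum of edges, and the singularities of its support function may be dense. We know of no earlier genericity theorem that covers such sets in all dimensions and for all adjoint vectors at once. The nearest in spirit is the static theorem of G. Ewald, D. Larman and C. Rogers [10], according to which almost no direction is parallel to a boundary segment of a convex body.

In Section 2, we show that continuity holds for all systems and costs exactly when $\Omega$ is a P-set. Section 3 contains the main result, Theorem (13). For every compact convex $\Omega$, every constant cyclic $A$ and almost every $B$, the uniqueness given by general position holds, with a Hölder estimate. Section 4 applies this to problems with finitely many corrective actions and finds the critical exponent for two inputs. For three or more inputs, we do not determine the best exponent.

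## 2. CONTINUITY FOR ALL SYSTEMS

### A. The Problem

Let $\Omega\subset\mathbb R^k$ be nonempty, compact and convex, and let $T>0$. Let $V$ be the set of measurable functions $v:[0,T]\to\Omega$, with the norm
$$\|v\|=\int_0^T|v(t)|_1\,dt .$$
Here $|\cdot|_1$ is the sum of the absolute values of the coordinates, and $|\cdot|$ will be the Euclidean norm. The effect of $v$ on the final state of a linear system is
$$Wv=\int_0^Tw(t)v(t)\,dt,$$
where $w$ is a bounded measurable $n\times k$ matrix function. Put $S=W(V)$ and $V(\xi)=\{v\in V\mid Wv=\xi\}$. The second-stage problem is to find

$$Q(\xi)=\min\{q(v)\mid v\in V(\xi)\},\qquad \xi\in S, \tag{1}$$

where $q$ is convex and continuous on $V$. The set $V$ is weakly compact and $q$ is weakly lower semicontinuous. Hence $S$ is compact, the minimum is attained, and $Q$ is lower semicontinuous.

For the system $\dot x=Ax+Bv$ with constant coefficients, we count time backwards from $T$, so that $w(t)=e^{tA}B$.

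**(2) Example:** Let $\Omega$ be the convex hull of the circle $\{(\cos\theta,\sin\theta,0)\}$ and the points $(1,0,\pm1)$, a standard set in questions of openness. Let $A=\operatorname{diag}(1,2,3)$, $B=I$ and $q(v)=\int_0^Tv_3\,dt$.

For $\varepsilon>0$, the functional $(1,\varepsilon,0)\cdot Wv$ has the unique maximizer $v^\varepsilon=y/|y|$, where $y(t)=(e^t,\varepsilon e^{2t},0)$. Therefore $Q(Wv^\varepsilon)=0$. As $\varepsilon\to0$, $v^\varepsilon$ tends to the constant control $v^0=(1,0,0)$. Choose a function $\phi$ with $|\phi|\le1$, $\int e^{3t}\phi\,dt=0$ and $\int\phi\,dt<0$. The control $(1,0,\phi)$ shows that $Q(Wv^0)<0$. Thus $Q$ is discontinuous, although $q$ is weakly continuous, the system is controllable and $A$ has distinct eigenvalues.

### B. The Control Set

**(3) Definition** [2]: $\Omega$ is a *P-set* if, for every unit vector $d$, the function $f_d(z)=\min\{s\mid z+sd\in\Omega\}$ is continuous on the orthogonal projection of $\Omega$ onto $d^\perp$.

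Polytopes, strictly convex sets, planar sets and their finite Minkowski sums are P-sets [4].

**(4) Lemma:** Let $F$ be a face of a P-set $\Omega$, and let $b$ be in the relative interior of $F$. If $a_i\in\Omega$ and $a_i\to a\in F$, then $b+a_i-a\in\Omega$ for all large $i$.

*Proof:* We may assume $b\ne a$. By (3), the function $\ell(x)=\max\{s\mid x+s(b-a)\in\Omega\}$ is continuous on $\Omega$. Since $\ell(a)>1$, we have $\ell(a_i)>1$ for large $i$. ∎

**(5) THEOREM:** The following are equivalent:

a) $\Omega$ is a P-set;

b) for every $n$ and $w$, the map $W:(V,\|\cdot\|)\to S$ is open;

c) for every $n$, $w$ and continuous convex $q$, the function $Q$ is continuous on $S$.

*Proof:* Openness makes $Q$ upper semicontinuous, so b) implies c). If $w$ is $T^{-1}$ times the projection onto $d^\perp$ and $q(v)=T^{-1}\int d\cdot v\,dt$, then $Q=f_d$. So c) implies a).

Assume a). Let $v\in V(\xi)$ and $\xi_i\to\xi$ in $S$. It suffices to show that $\liminf\operatorname{dist}(v,V(\xi_i))=0$. Choose $z_i\in V(\xi_i)$. By the theorem on Young measures [6], there are probability measures $\mu_t$ on $\Omega$ such that, along a subsequence,
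$$\int f(t,z_i(t))\,dt\to\iint f(t,a)\,d\mu_t(a)\,dt$$
for every bounded $f$ measurable in $t$ and continuous in $a$. The barycenters $z(t)$ of the $\mu_t$ form a control $z\in V(\xi)$.

It is enough to treat $(1-\varepsilon)v+\varepsilon z$ in place of $v$, for each $\varepsilon\in(0,1)$. We may therefore assume that $z(t)$ belongs to the face $F(t)$ which has $v(t)$ in its relative interior. This face depends measurably on $t$, since it is the union over $l=1,2,\dots$ of the sets $\{a\in\Omega\mid v(t)+(v(t)-a)/l\in\Omega\}$. A probability measure whose barycenter lies in a face is carried by that face. Hence $\int\operatorname{dist}(z_i(t),F(t))\,dt\to0$, and we may assume that the integrand tends to zero almost everywhere.

Let $L(t)$ be the linear space parallel to $F(t)$, and $P(t)$ the orthogonal projection onto it. Put
$$v_i'=z_i+P(v-z_i)=v+(I-P)(z_i-v).$$
Then $v_i'\to v$ almost everywhere. We claim that for almost every $t$ there is $\rho>0$ such that
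$$v_i'(t)+\{e\in L(t)\mid |e|\le\rho\}\subset\Omega\quad\text{for all large }i. \tag{$*$}$$

Fix $t$ with $\operatorname{dist}(z_i(t),F(t))\to0$, and omit it from the notation. Choose $\rho$ and a polytope $\Pi$ in the relative interior of $F$ which contains $v+\{e\in L\mid|e|\le2\rho\}$. If the inclusion in $(*)$ failed along a subsequence, we could assume that $z_i\to a\in F$ along it. Lemma (4), applied to the vertices, gives $\Pi+z_i-a\subset\Omega$ eventually. But
$$v_i'=v-P(z_i-a)+(z_i-a),$$
and $|P(z_i-a)|\le\rho$ eventually. This contradiction proves $(*)$.

Let $G_l$ be the set of $t$ at which the inclusion holds with $\rho=1/l$ for all $i\ge l$. These measurable sets increase to a set of full measure. The spaces $H_l=\{W(1_{G_l}P\phi)\mid\phi\in L^\infty\}$ increase, and their union is dense in $H=\{W(P\phi)\mid\phi\in L^\infty\}$. Since $H$ has finite dimension, we can fix $l$ with $H_l=H$.

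Let $v_i''$ equal $v_i'$ on $G_i$ and $z_i$ elsewhere. Then $v_i''\in V$ and $\|v_i''-v\|\to0$. The vector $\xi_i-Wv_i''=W(z_i-v_i'')$ lies in $H$ and tends to zero. It can therefore be written as $W(1_{G_l}P\phi_i)$ with $\phi_i\to0$ uniformly. For large $i$, the control $v_i''+1_{G_l}P\phi_i$ belongs to $V(\xi_i)$, and these controls tend to $v$. ∎

## 3. GENERAL POSITION

### A. The Maximum Principle

From now on $\Omega$ is any nonempty compact convex set, and $w(t)=e^{tA}B$. Let $h(y)=\max_{u\in\Omega}y\cdot u$. Write $C=A^*$ and $y_p(t)=B^*e^{tC}p$, where the star denotes transposition. The amount by which $v$ violates the maximum principle with adjoint vector $p$ is

$$g_p(v)=\int_0^T[h(y_p(t))-y_p(t)\cdot v(t)]\,dt=\max_{\xi\in S}p\cdot\xi-p\cdot Wv . \tag{6}$$

**(7) Definition:** The system is *normal* if for each $p\neq0$ only one $v\in V$ has $g_p(v)=0$. For $0<\alpha\le1$, it is *$\alpha$-normal* if there is a constant $\kappa$ such that
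$$\|v-v'\|\le\kappa\,[g_p(v)+g_p(v')]^\alpha\qquad\text{for all }v,v'\in V\text{ and }|p|=1 .$$

An $\alpha$-normal system is normal. Moreover, by (6), its reachable set contains a ball of radius proportional to $|\xi-\xi'|^{1/\alpha}$ about the midpoint of any two of its points $\xi,\xi'$.

In place of edges we use the second differences of $h$. With $e_1,\dots,e_k$ the unit coordinate vectors and $r>0$, put
$$D_r(y)=\frac1r\sum_{j=1}^k[h(y+re_j)+h(y-re_j)-2h(y)].$$
The letter $c$ denotes positive constants which may change from line to line. In this section they do not depend on $r$, $p$ or $B$.

**(8) Lemma:**

(i) $0\le D_r(y)\le c$, and $D_r(y)$ is nondecreasing in $r$. Also $D_r(\lambda y)=D_{r/\lambda}(y)$ for $\lambda>0$.

(ii) If $|y-y'|_1\le r$, then $D_r(y')\le4kD_{2r}(y)$.

(iii) For $u,u'\in\Omega$,
$$|u-u'|_1\le D_r(y)+\frac kr\,[2h(y)-y\cdot u-y\cdot u'] .$$

(iv) If $Z$ is a standard Gaussian vector in $\mathbb R^k$, then $\mathbb E\,D_r(y+\sigma Z)\le cr/\sigma$ for all $y$ and all $\sigma>0$.

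*Proof:* (i) holds because $h$ is convex, Lipschitz and positively homogeneous.

For (ii), subtract from $h$ an affine function supporting it at $y$. We obtain a convex function $f\ge0$ with $f(y)=0$ and the same second differences. At the points $y\pm2re_j$, and hence on their convex hull, $f\le2rD_{2r}(y)$. This hull contains the $2k$ points $y'\pm re_j$.

For (iii), sum over $j$ the inequalities
$$h(y+re_j)+h(y-re_j)\ge y\cdot(u+u')+r|u_j-u_j'| .$$

For (iv), let $f$ be the restriction of $h$ to a line parallel to $e_j$. Then
$$\int_{-\infty}^{\infty}[f(x+r)+f(x-r)-2f(x)]\,dx=r^2[f'(+\infty)-f'(-\infty)]\le cr^2 .$$
Condition on the other coordinates of $Z$, and note that $\sigma Z_j$ has density at most $1/\sigma$. ∎

For a nonzero subspace $E$ of $\mathbb R^n$, put
$$\Phi_r(p)=\int_0^TD_r(y_p(t))\,dt,\qquad\Psi_r(E)=\max\{\Phi_r(p)\mid p\in E,\ |p|=1\}.$$

**(9) Lemma:** If $\beta>0$ and $r^{-\beta}\Psi_r(\mathbb R^n)$ is bounded for $r=2^{-1},2^{-2},\dots$, then the system is $\beta/(1+\beta)$-normal.

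*Proof:* By (8)(i), there is $\kappa$ with $\Psi_r(\mathbb R^n)\le\kappa r^\beta$ for all $r>0$. Let $g=g_p(v)+g_p(v')$. Integrating (8)(iii) gives $\|v-v'\|\le\kappa r^\beta+kg/r$. Take $r=g^{1/(1+\beta)}$, or let $r\to0$ if $g=0$. ∎

### B. A Single Adjoint Vector

Suppose that $A$ is *cyclic*, i.e. that its minimal and characteristic polynomials coincide. Then $C$ is cyclic, it has finitely many invariant subspaces, and its restriction to each of them is cyclic.

The argument rests on a count of dimensions. An adjoint trajectory spanning an $m$-dimensional subspace can be tested at $m$ instants, and each test contributes a factor $r$. The unit vectors of that subspace depend on only $m-1$ parameters, so one factor $r$ is left over.

Let $E$ be invariant under $C$, of dimension $m\ge1$. For $p\in E$, let $J_E(p)$ be the $m$-dimensional volume spanned by $p,Cp,\dots,C^{m-1}p$. Fix a cyclic vector $p_0$ of $E$, and write $p=f(C)p_0$ with $f$ a real polynomial of degree less than $m$. Then
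$$J_E(p)=J_E(p_0)\,|\det f(C|_E)|=J_E(p_0)\prod_\lambda|f(\lambda)|,$$
where $\lambda$ runs over the $m$ complex eigenvalues of $C|_E$, with multiplicity. The kernel $E_\lambda$ of the seminorm $p\mapsto|f(\lambda)|$ is a proper invariant subspace of $E$. Consequently

$$J_E(p)\ge c\prod_\lambda\operatorname{dist}(p,E_\lambda). \tag{10}$$

Now let the entries of $B$ be independent standard Gaussian variables. Their joint law has the same null sets as Lebesgue measure.

**(11) PROPOSITION:** Let $s>1+n(n-1)/2$. If $p\in E$ and $J_E(p)>0$, then
$$\mathbb E\,\Phi_r(p)^s\le c\,r^m/J_E(p).$$

*Proof:* Write $\Delta(t)=\prod_{i<j}|t_i-t_j|$ for $t=(t_1,\dots,t_m)$. On $E$ we have $e^{\tau C}=\sum_{j<m}\gamma_j(\tau)C^j$, where the $\gamma_j$ are analytic and $\gamma_j^{(i)}(0)=\delta_{ij}$ for $0\le i,j<m$. The volume spanned by the vectors $a_i=e^{t_iC}p$ is $J_E(p)|\det(\gamma_j(t_i))|$. By divided differences, $|\det(\gamma_j(t_i))|/\Delta(t)$ tends to $1/\prod_{j<m}j!$ as $t\to0$. A common shift of the $t_i$ by $t_0\in[0,T]$ multiplies the volume by $\det(e^{t_0C}|_E)\ge c$. Thus $[0,T]$ can be divided into finitely many intervals $I$, independent of $p$, such that
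$$\operatorname{vol}(a_1,\dots,a_m)\ge cJ_E(p)\Delta(t)\qquad\text{for }t\in I^m .$$

Fix $I$ and distinct $t_i\in I$. Let $\sigma_i$ be the distance from $a_i$ to the span of its predecessors, so that $\prod\sigma_i$ is this volume. Given $B^*a_1,\dots,B^*a_{i-1}$, the vector $B^*a_i$ is Gaussian with covariance $\sigma_i^2$ times the identity. Put $\phi=D_r\circ y_p$. Applying (8)(iv) for $i=m,m-1,\dots,1$ gives
$$\mathbb E\prod_{i=1}^m\phi(t_i)\le\frac{c\,r^m}{J_E(p)\Delta(t)} .$$

Let $X=\int_I\phi$, and let $c_0$ be the bound in (8)(i). If $m=1$, integration gives $\mathbb EX\le cr/J_E(p)$. Suppose $m\ge2$, and let $0<\theta<2/m$. The points within distance $X/(4mc_0)$ of a given point have mass at most $X/(2m)$ for the measure $\phi\,dt$ on $I$. Choosing the $t_i$ successively, we see that the $m$-tuples with all mutual distances at least $X/(4mc_0)$ have product mass at least $(X/2)^m$. Hence
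$$X^{m+(1-\theta)m(m-1)/2}\le c\int_{I^m}\Delta(t)^{1-\theta}\prod_i\phi(t_i)\,dt .$$
The expectation of the right side is at most $cr^mJ_E(p)^{-1}\int_{I^m}\Delta^{-\theta}dt$. The last integral is a Selberg integral, and is finite for $\theta<2/m$ [11]. As $\theta\to2/m$, the exponent on the left tends to $1+m(m-1)/2<s$.

Since $X$ is bounded, in both cases $\mathbb EX^s\le cr^m/J_E(p)$. Summing over the intervals completes the proof. ∎

### C. All Adjoint Vectors

Fix $R>0$, and let $\mathbb E'$ denote the integral over the event $|B|\le R$. Constants may now depend on $R$. On this event $|y_p(t)-y_{p'}(t)|_1\le c|p-p'|$. By (8)(i) and (ii),

$$|p-p'|\le r\quad\text{implies}\quad\Phi_r(p)\le4k\,\Phi_{cr}(p'). \tag{12}$$

**(13) THEOREM (General Position):** For each $n$ there is $\alpha_n>0$ with the following property. Let $A$ be a real $n\times n$ matrix, let $\Omega\subset\mathbb R^k$ be nonempty, compact and convex, and let $T>0$.

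a) If $A$ is cyclic, the system is $\alpha_n$-normal for almost every $n\times k$ matrix $B$.

b) If $A$ has $n$ distinct complex eigenvalues, then for almost every $B$ the system is $\alpha$-normal for all $\alpha<2/(n^2-n+4)$.

c) If $A$ is not cyclic and $\Omega=[-1,1]^k$, the system is normal for no $B$.

*Proof:* Suppose that, for every $R$, we have $\mathbb E'\Psi_r(\mathbb R^n)\le cr^{\beta'}$ for $r=2^{-i}$. Then for $\beta<\beta'$ the series $\sum_i2^{i\beta}\Psi_{2^{-i}}(\mathbb R^n)$ converges for almost every $B$, and Lemma (9) applies. So a) and b) reduce to estimates of this form.

(a) Take $s=n^2+1$ and $\beta_m=1/(s\,2^m\,m!)$. We show by induction on $m$ that
$$\mathbb E'\Psi_r(E)\le cr^{\beta_m}$$
for every invariant subspace $E$ of dimension $m$. Since $\Psi_r$ is bounded, only $r<1$ matters. For $m=1$ there are two unit vectors, and (11) suffices.

For $m>1$, put $\rho=r^{1/(2m)}$, so that $r<\rho<1$. Consider first the unit vectors $p\in E$ within distance $\rho$ of some $E_\lambda$. That subspace is then nonzero, and $p$ is within $2\rho$ of one of its unit vectors. By (12) and monotonicity, $\Phi_r(p)\le4k\Psi_{c\rho}(E_\lambda)$. By induction, these vectors contribute at most $c\rho^{\beta_{m-1}}=cr^{\beta_m}$ to $\mathbb E'\Psi_r(E)$.

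Let $\Sigma$ be the set of the remaining unit vectors of $E$. By (10), $J_E\ge c\rho^m=cr^{1/2}$ on $\Sigma$. Choose an $r$-net $\mathcal N\subset\Sigma$ with at most $cr^{1-m}$ points. By (12) and (11),
$$\mathbb E'\sup_{p\in\Sigma}\Phi_r(p)^s\le c\sum_{p\in\mathcal N}\mathbb E\,\Phi_{cr}(p)^s\le c\,r^{1-m}\,r^m\,r^{-1/2}=cr^{1/2}.$$
These vectors contribute at most $cr^{1/(2s)}\le cr^{\beta_m}$, which completes the induction. Taking $\beta=\beta_n/2$ in Lemma (9), we obtain a) with $\alpha_n=\beta_n/(2+\beta_n)$.

(b) Here $\mathbb R^n$ is a direct sum of minimal invariant subspaces $X_j$, of dimensions $d_j\in\{1,2\}$. Write $p=\sum p_j$ accordingly. Apply (10) and (11) to the sum of those $X_j$ for which $p_j\ne0$. For $p\neq0$ and any $s>1+n(n-1)/2$, this gives
$$\mathbb E\,\Phi_r(p)^s\le c\prod_{p_j\ne0}\left(\frac r{|p_j|}\right)^{d_j}.$$

Use coordinates adapted to the decomposition. For $r=2^{-i}$, let $\mathcal N$ be the set of points of $r\mathbb Z^n$ on the surface of the cube $[-1,1]^n$. Every unit vector is a multiple of a point of this surface, by a factor bounded above and away from zero. Thus (8)(i) and (12) give
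$$\mathbb E'\Psi_r(\mathbb R^n)^s\le c\sum_{p\in\mathcal N}\ \prod_{p_j\ne0}\left(\frac r{|p_j|}\right)^{d_j}.$$
On each facet of the cube, the sum factors over the blocks $X_j$. The block containing the coordinate equal to $\pm1$ contributes at most $cr^{1-d_j}r^{d_j}=cr$. Each other block contributes at most
$$1+c\sum\{|z|^{-d_j}\mid z\in\mathbb Z^{d_j},\ 0<|z|\le2/r\}\le c\log(1/r).$$
Hence $\mathbb E'\Psi_r(\mathbb R^n)^s\le cr(\log(1/r))^{n-1}$. Lemma (9) therefore applies, for almost every $B$, along a sequence of exponents $\beta$ increasing to $1/(1+n(n-1)/2)$. Since $g_p(v)$ is bounded, $\alpha$-normality passes to smaller $\alpha$, and b) follows.

(c) Let $b$ be the first column of $B$. Since $A$ is not cyclic, some $p\ne0$ is orthogonal to all the vectors $A^jb$. The first coordinate of $y_p$ then vanishes identically, and the first coordinate of a maximizing control is arbitrary. ∎

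The next statement concerns the form of the system used in [17], with constant coefficients.

**(14) Corollary:** Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex. For almost every matrix $A$, the system $\dot x=Ax+v$ is $\alpha$-normal for all $\alpha<2/(n^2-n+4)$.

*Proof:* It suffices to treat one $\alpha$. The pairs $(A,B)$ satisfying (7) with a given $\kappa$ form a closed set, so the $\alpha$-normal pairs form a Borel set. Almost every $A$ has distinct eigenvalues. By (13)b) and Fubini's theorem, there is an invertible $B$ such that $(A,B)$ is $\alpha$-normal for almost every $A$. A change of state variables shows that $(B^{-1}AB,I)$ is then $\alpha$-normal. Finally, $A\mapsto B^{-1}AB$ is an invertible linear map. ∎

*Remark:* If $\Omega$ is closed, convex and unbounded, apply (14) to its intersections with an increasing sequence of balls. For almost every $A$, each $p\ne0$ then admits at most one bounded control satisfying the maximum principle.

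## 4. CONTINUITY FOR ALMOST ALL SYSTEMS

### A. The Corrective Actions

Hölder continuity of intersections with uniformly convex sets is known [5]. We need the corresponding statement for the controls themselves. For a nonempty compact convex target $M\subset\mathbb R^n$ and $x\in M-S$, put
$$V_M(x)=\{v\in V\mid x+Wv\in M\}.$$

**(15) PROPOSITION:** Let the system be $\alpha$-normal with constant $\kappa$. If $x,x'\in M-S$ and $v\in V_M(x)$, there is $v'\in V_M(x')$ with $\|v-v'\|\le\kappa|x-x'|^\alpha$.

*Proof:* Assume $x'\ne x$. Let $\eta$ be the last point of $M-S$ on the ray from $x$ through $x'$. Put $\ell=|\eta-x|$ and $\lambda=|x'-x|/\ell\le1$. Since $\eta$ is a boundary point, there is a unit vector $p$ with
$$p\cdot\eta=\min_{a\in M}p\cdot a-\max_{\xi\in S}p\cdot\xi .$$
By (6), $g_p(v)\le p\cdot(x-\eta)\le\ell$. In the same way $g_p(z)=0$ for $z\in V_M(\eta)$. The control $v'=v+\lambda(z-v)$ belongs to $V_M(x')$, and
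$$\|v-v'\|\le\kappa\lambda\ell^\alpha\le\kappa(\lambda\ell)^\alpha .\qquad∎$$

**(16) Corollary:** Let $\Omega$ be compact and convex and let $A$ be cyclic. For almost every $B$, the function $Q$ is continuous on all of $S$ for every continuous convex $q$. It is Hölder continuous with exponent $\alpha_n$ whenever $q$ is Lipschitz on $V$.

*Proof:* Take $M=\{0\}$ in (15), and use (13)a). The sets $V(\xi)$ are then $\alpha_n$-Hölder continuous in the Hausdorff distance. This gives both the upper semicontinuity of $Q$ and the Hölder estimate. ∎

Consider now $N$ corrective actions, each of duration $T$, with independent disturbances. Let $K_0$ be a compact convex target and $Q_0$ a Lipschitz convex terminal cost on it. Let $\xi_j$ be the disturbance occurring when $j$ actions remain. It may have any distribution on a nonempty compact set $\Xi_j$. The induced constraints and optimal costs are given by
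$$M_j=\{z\mid z+\Xi_j\subset K_j\},\qquad K_{j+1}=e^{-TA}(M_j-S),$$
$$Q_{j+1}(x)=\min\{q(v)+\mathbb E\,Q_j(e^{TA}x+Wv+\xi_j)\mid v\in V_{M_j}(e^{TA}x)\}.$$

**(17) Corollary:** Let the system be $\alpha$-normal, let $q$ be convex and Lipschitz, and let $K_N\ne\emptyset$. Then $Q_N$ is Hölder continuous with exponent $\alpha^N$ on the whole compact set $K_N$.

*Proof:* The sets $M_j$ for $j<N$ and $K_j$ for $j\le N$ are nonempty, compact and convex. If $Q_j$ is $\alpha^j$-Hölder on $K_j$, then so is $z\mapsto\mathbb E\,Q_j(z+\xi_j)$ on $M_j$. Let $x,x'\in K_{j+1}$, let $v$ be optimal for $x$, and use (15) to choose $v'$ feasible for $x'$. The two controls, and the two resulting states, differ by at most $c|x-x'|^\alpha$. Hence $Q_{j+1}(x')\le Q_{j+1}(x)+c|x-x'|^{\alpha^{j+1}}$. Now exchange $x$ and $x'$. ∎

*Remark:* No interior point condition is required. The exceptional matrices $B$ depend on $A$ and $\Omega$, but not on the costs, the target or the distributions.

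### B. A Special Case: Two Inputs

For a square in general position, the exponent is $1/n$; compare [9], [15]. For an arbitrary planar set it can be strictly smaller.

**(18) THEOREM:** Let $k=2$ and $n\ge2$.

a) If $A$ is cyclic and $\Omega$ is compact and convex, then for almost every $B$ the system is $\alpha$-normal for all $\alpha<1/(n+1)$.

b) If $A$ is a single nilpotent Jordan block, there is a compact convex $\Omega$ such that, for almost every $B$, the system is $\alpha$-normal for no $\alpha>1/(n+1)$.

*Proof:* Let $\sigma(b)$ denote the least singular value of the matrix $[b,Ab,\dots,A^{n-1}b]$.

(a) Every centrally symmetric compact convex set in the plane is a zonoid [7]. Applied to $\Omega-\Omega$, this means that $h(y)+h(-y)=\int|\nu\cdot y|\,d\mu(\nu)$ for a finite positive measure $\mu$ on the unit circle. The second differences of $h(-y)$ are nonnegative. Those of $|\nu\cdot y|$ are at most $2r$, and vanish when $|\nu\cdot y|\ge r$. Thus
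$$D_r(y)\le4\mu\{\nu\mid|\nu\cdot y|<r\}.$$

The function $f(t)=\nu\cdot y_p(t)=p\cdot e^{tA}B\nu$ solves the differential equation of order $n$ given by the characteristic polynomial of $A$. For $|p|=1$, its initial vector $(f(0),\dots,f^{(n-1)}(0))$ has length at least $\sigma(B\nu)$.

For a solution whose initial vector has length one, the derivatives up to order $n$ are uniformly bounded on $[0,T]$, and $\max_{j<n}|f^{(j)}(t)|\ge c$. So $[0,T]$ splits into a bounded number of intervals, on each of which $|f^{(j)}|\ge c$ for some $j<n$. If $j\ge1$, the part of such an interval where $|f|<\varepsilon$ has measure at most $c\varepsilon^{1/j}$, by the sublevel set estimate [8]. If $j=0$, it is empty for small $\varepsilon$. (A similar decomposition is used in [9].) After rescaling we obtain, for $0<\beta<1/n$,
$$\Psi_r(\mathbb R^n)\le cr^\beta\int\sigma(B\nu)^{-\beta}\,d\mu(\nu).$$

On the event $|B|\le R$, formula (10) with $A$ in place of $C$ gives
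$$\sigma(B\nu)\ge c\min_\lambda\operatorname{dist}(B\nu,E_\lambda)^n,$$
where the $E_\lambda$ are proper subspaces. Since $B\nu$ is a standard Gaussian vector and $n\beta<1$, the quantity $\mathbb E'\sigma(B\nu)^{-\beta}$ is bounded independently of $\nu$. The integral with respect to $\mu$ is therefore finite for almost every $B$, and Lemma (9) gives a).

(b) Take $A(x_1,\dots,x_n)=(0,x_1,\dots,x_{n-1})$. Put $a_l=l^{-2}2^{-l}$, and let $\Omega$ be the Minkowski sum of the segments $a_l[-\nu,\nu]$, where
$$\nu=(\cos(\pi i2^{-l}),\sin(\pi i2^{-l})),\qquad1\le i\le2^l,\quad l=1,2,\dots.$$
Their total length is finite.

Fix any $B$ whose first two rows are independent; constants may now depend on $B$. For each $l$, choose $\nu$ of level $l$ such that $b=B\nu$ has $|b_1|\le c2^{-l}$. For large $l$, $|b_2|$ is bounded away from zero. The matrix $[b,Ab,\dots,A^{n-1}b]$ is triangular, with determinant $b_1^n$. Deleting its first row and last column leaves a minor equal to $b_2^{n-1}+O(|b_1|)$. Hence $\sigma(b)\le c2^{-ln}$, and there is a unit vector $p$ with $|\nu\cdot y_p(t)|\le c2^{-ln}$ on $[0,T]$.

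Write $\Omega=\Omega'+a_l[-\nu,\nu]$, and let $z(t)$ be a measurable maximizer of $y_p(t)\cdot u$ over $u\in\Omega'$. For $v=z+a_l\nu$ and $v'=z-a_l\nu$, we have
$$\|v-v'\|\ge2Ta_l,\qquad g_p(v)+g_p(v')\le ca_l2^{-ln}.$$
If the system is $\alpha$-normal, then $a_l^{1-\alpha}\le c2^{-ln\alpha}$ for all large $l$. This forces $1-\alpha\ge n\alpha$. ∎

*Remark:* For the set $\Omega$ in b), normality fails whenever the first row of $B$ is orthogonal to one of the vectors $\nu$, since then $\sigma(B\nu)=0$. These matrices are dense. In contrast with the case of polytopes, the set of matrices $B$ given by Theorem (13) may therefore have empty interior.
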